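# GENERIC WELL-POSEDNESS AND REGULARIZATION OF UNIFORMLY CONTINUOUS $P_0$ VARIATIONAL INEQUALITIES WITH FINITELY MANY BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Facchinei and Kanzow extended Tikhonov regularization from monotone to $P_0$ complementarity problems in $\mathbb R^n$. We consider $P_0$ variational inequalities on finite products of closed convex sets in separable Hilbert spaces. Suppose that the function is locally uniformly continuous, for instance continuously differentiable. We prove that, for all right-hand sides outside a meagre set, a solvable problem has exactly one solution and the inexact regularization method converges to it in norm. If the function is uniformly continuous on bounded sets, then, again outside a meagre set, the iterates for an unsolvable problem tend to infinity. The main step extends Kenderov's generic continuity theorem for monotone operators to uniformly continuous $P_0$-functions on separable reflexive spaces. The convergence theorem fails for merely continuous functions, and also for infinitely many blocks. For continuous $P$-functions with $m$ blocks and a bounded feasible set, $m$ nested limits recover the solution for every right-hand side, while $m-1$ limits in general do not.

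**Key Words:** Variational inequality, complementarity problem, Tikhonov regularization, $P_0$-function, generic well-posedness, Baire class.

## 1 Introduction

Let $H=H_1\times\cdots\times H_m$ be a product of separable real Hilbert spaces, and let $K=K_1\times\cdots\times K_m$, where the sets $K_i\subseteq H_i$ are nonempty, closed and convex. Given $F:H\to H$ and $q\in H$, the *variational inequality* VI$(K,F,q)$ asks for a point $x\in K$ with

$$\langle F(x)-q,\;y-x\rangle\ge 0\qquad\text{for all }y\in K.$$

If $K$ is a cone, this is a complementarity problem. The first-order conditions of a game with $m$ players have the same form.

*Tikhonov regularization* replaces $F$ by $F+\varepsilon I$ and lets $\varepsilon$ tend to zero. For continuous monotone $F$ it has three classical properties, see Browder [5]:

(a) Each regularized problem has exactly one solution $x(\varepsilon)$.

(b) This solution depends continuously on $\varepsilon>0$.

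(c) As $\varepsilon\to0$, it converges in norm to a solution if there is one, and $\|x(\varepsilon)\|\to\infty$ otherwise.

Facchinei and Kanzow [7] asked how much of this survives for $P_0$-functions on $\mathbb R^n$. They proved (a) and (b). For a nonempty bounded solution set, they showed that even inexact regularized solutions approach that set. They also gave a counterexample to (c) and asked whether bounded trajectories converge. Sznajder and Gowda [16] obtained convergence in the polynomial case. Extensions to boxes and to other finite-dimensional product sets can be found in [15, 8].

These results use the compactness of closed bounded sets, which is lost in the function spaces where ill-posed problems usually arise. Infinite-dimensional results are known under relative monotonicity or under pseudomonotonicity in the sense of Brézis, see [13, 1, 3]. A $P_0$-function, however, need not allow any passage to weak limits (Example 2.2).

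In this paper we show that (c) nevertheless holds for generic $q$, provided that $F$ is a $P_0$-function which is uniformly continuous on bounded sets. The convergence half of (c) needs only local uniform continuity. The subproblems may be solved inexactly, and the tolerance need not be related to $\varepsilon$. We assume neither weak continuity of $F$ nor boundedness of the solution set.

The closest earlier result is a theorem of Kenderov [12], which followed work of Asplund [2] and Zarantonello [18]. It says that a maximal monotone operator on a reflexive space is single-valued and norm-to-norm upper semicontinuous at generic interior points of its domain; see also [14] and, for generic well-posedness, [6]. The usual proof tilts the argument towards an outlying value, and monotonicity forces all nearby values to follow. For a $P_0$-function this breaks down, since the defining inequality may hold in a block other than the tilted one. We overcome this by tilting towards up to $2^{m-1}$ approximate solutions at once, chosen along a binary tree. To our knowledge, the resulting theorem is new as soon as $m\ge2$ and one block is infinite-dimensional.

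Section 2 collects some tools, and Section 3 establishes (a) and (b). Section 4 contains the extension of Kenderov's theorem. In Section 5 we apply it to the inexact method and give two counterexamples. Section 6 deals with the exceptional right-hand sides, and Section 7 contains some closing comments.

## 2 Preliminaries

Let $X=X_1\times\cdots\times X_m$ be a product of separable reflexive real Banach spaces. For an index set $I$ we write $x_I=(x_i)_{i\in I}$. A *box* is a product of subsets of the factors. A set is *residual* if its complement is meagre.

**Definition 2.1** *Let $D\subseteq X$ be a box. A mapping $F:D\to X^*$ is a*

*(a)* $P_0$-function *if any two distinct points $x,y\in D$ admit an index $i$ with*
$$x_i\ne y_i\quad\text{and}\quad\langle F_i(x)-F_i(y),\,x_i-y_i\rangle\ge0;$$

*(b)* $P$-function *if this holds with strict inequality.*

For $X_i=\mathbb R$ these are the usual notions; see [8] for finite-dimensional blocks. Monotone mappings are $P_0$-functions. So are triangular mappings, in which $F_i$ is monotone in $x_i$, depends arbitrarily on $x_1,\dots,x_{i-1}$, and does not depend on the later blocks. If we fix some blocks of $x$ and delete the corresponding blocks of $F$, the $P_0$-property is preserved.

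**Example 2.2** The mapping $F(u,r)=(0,\;r-\|u\|^2)$ on $\ell^2\times\mathbb R$ is triangular. It vanishes at $(e_k,1)$, where $e_k$ is the $k$th unit vector, but not at the weak limit $(0,1)$ of these points. In particular, it is not pseudomonotone in the sense of Brézis.

We need three facts from descriptive set theory, see [11, Theorems 18.1, 21.6, 8.38 and 8.41].

**Theorem 2.3** *Let $Y$ and $Z$ be Polish spaces.*

*(a) (Jankov–von Neumann, Lusin–Sierpiński) If $\Gamma\subseteq Y\times Z$ is analytic, then its projection onto $Y$ has the Baire property. On this projection there is a Baire measurable function whose graph lies in $\Gamma$.*

*(b) A Baire measurable function from $Y$ to $Z$ has a continuous restriction to some residual set.*

*(c) (Kuratowski–Ulam) If $S$ is residual in $Y\times Z$, then $\{z\mid(y,z)\in S\}$ is residual in $Z$ for a residual set of $y$.*

Let $V\subseteq X^*$ be a nonempty open box. We call a nonempty set $G\subseteq V$ *full* in $V$ if, for every $q\in G$ and every nonempty index set $I$, the section
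$$\{q'_I\mid q'\in G,\ q'_i=q_i\text{ for all }i\notin I\}$$
is residual in $V_I$. In particular, $G$ is dense in $V$. Moreover, $G\cap V'$ is full in any smaller nonempty open box $V'$.

**Lemma 2.4** *Let $Z$ be Polish, and let $\Gamma\subseteq X^*\times Z$ be an analytic set whose projection onto $X^*$ is not meagre. Then there are an open box $V$, a set $G$ which is full in $V$, and a continuous function $\rho:G\to Z$ whose graph lies in $\Gamma$.*

**Proof.** By Theorem 2.3 (a) and (b), there is such a continuous function on a residual subset $G^0$ of some open box $V$. Let $G^{n+1}$ consist of those $q\in G^n$ for which all sections of $G^n$ through $q$ are residual. By Theorem 2.3 (c), every $G^n$ is residual in $V$. The set $G:=\bigcap_nG^n$ is therefore nonempty, and it is full by construction. □

## 3 The Regularized Problems

In this section $F:H\to H$ is a continuous $P_0$-function. Note that a variational inequality over a box splits into one inequality for each block.

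Recall that closed convex sets $C^k$ *converge to $C$ in the sense of Mosco* if two conditions hold. Every point of $C$ is a norm limit of points $y^k\in C^k$, and every weak limit of a subsequence of points $y^k\in C^k$ lies in $C$. The following proof adapts the comparison sequence used in [7, Proposition 3.4].

**Lemma 3.1** *Let $C^k$ and $C$ be nonempty closed convex boxes with $C^k\to C$ in the sense of Mosco. Let $\varepsilon_k\to\varepsilon>0$ and $q^k\to q$, and let $x^k$ solve VI$(C^k,F+\varepsilon_kI,q^k)$. Then VI$(C,F+\varepsilon I,q)$ has exactly one solution, and $x^k$ converges to it in norm.*

**Proof.** Two solutions $x,y$ of the limit problem satisfy
$$\langle F_i(x)-F_i(y),x_i-y_i\rangle\le-\varepsilon\|x_i-y_i\|^2$$
for all $i$, so they coincide. Every norm accumulation point of $\{x^k\}$ is a solution. It remains to find such a point for an arbitrary subsequence.

After further extraction, each block $\{x_i^k\}$ either converges in norm or has no norm convergent subsequence. Let $J$ be the set of blocks of the second kind, and suppose that $J\neq\emptyset$. For $i\in J$ we may assume that $x_i^k$ converges weakly to some $y_i\in C_i$, or that $\|x_i^k\|\to\infty$. In the latter case take any $y_i\in C_i$.

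Choose $y_i^k\in C_i^k$ with $y_i^k\to y_i$ for $i\in J$, and put $y_i^k:=x_i^k$ for $i\notin J$. Then $\{y^k\}$ converges in norm, and $y^k\ne x^k$ for large $k$. Along a subsequence, the $P_0$-inequality for $x^k$ and $y^k$ holds in a fixed block $i\in J$. Together with the variational inequality, it gives
$$\varepsilon_k\|x_i^k-y_i^k\|^2\le-\langle F_i(y^k)+\varepsilon_ky_i^k-q_i^k,\;x_i^k-y_i^k\rangle .$$
The first argument of the inner product converges in norm. Hence $\{x_i^k\}$ is bounded, so $x_i^k-y_i^k$ tends weakly to zero. The right-hand side then tends to zero, and $x_i^k\to y_i$ in norm. This contradicts $i\in J$. □

For fixed $q$ and $\varepsilon\ge0$, define the *natural residual*
$$\Phi_\varepsilon(x):=x-\Pi_K\big(x-F(x)-\varepsilon x+q\big),$$
where $\Pi_K$ is the projection onto $K$. Its zeros are the solutions of VI$(K,F+\varepsilon I,q)$, and
$$\|\Phi_\varepsilon(x)-\Phi_0(x)\|\le\varepsilon\|x\|.\tag{1}$$
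If $N_K$ denotes the normal cone, which is empty outside $K$, then
$$\Phi_\varepsilon(x)=e\iff q+e\in F(x)+\varepsilon x+N_K(x-e).\tag{2}$$

**Theorem 3.2** *Let $F:H\to H$ be a continuous $P_0$-function. For $\varepsilon>0$, the problem VI$(K,F+\varepsilon I,q)$ has exactly one solution, which depends continuously on $(\varepsilon,q)$. Moreover, $\Phi_\varepsilon$ is a homeomorphism of $H$.*

**Proof.** Let $C_i^k$ be the convex hull of the first $k$ terms of a dense sequence in $K_i$. The problems on the polytopes $C^k$ are solvable by the finite-dimensional theorem of Hartman and Stampacchia [10]. Lemma 3.1 yields existence and uniqueness. Applied with $C^k=K$, it also yields continuity.

By (2), the equation $\Phi_\varepsilon(x)=e$ is the problem VI$(K+e,F+\varepsilon I,q+e)$. It therefore has exactly one solution. This solution is continuous in $e$, by Lemma 3.1 applied to translates of $K$. □

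## 4 Generic Behaviour of Approximate Solutions

We now return to the Banach space $X$. In this section both $X$ and $X^*$ carry the maximum of the block norms.

Let $D\subseteq X$ be a nonempty, bounded, closed and convex box, and let $F:D\to X^*$. Let $A_i:D_i\rightrightarrows X_i^*$ be monotone set-valued mappings, possibly with empty values, and put
$$T(x):=F(x)+A_1(x_1)\times\cdots\times A_m(x_m).$$
We call $\{x^k\}\subseteq D$ a *$q$-sequence* if there are $p^k\in T(x^k)$ with $\|p^k-q\|\to0$. The following theorem is the central result of the paper.

**Theorem 4.1** *Let $F:D\to X^*$ be a uniformly continuous $P_0$-function. Then there is a residual set of $q\in X^*$ for which every $q$-sequence converges in norm.*

For $m=1$ and $F=0$ this is Kenderov's theorem for $A_1^{-1}$ in a separable reflexive space.

We may replace the graph of each $A_i$ by its norm closure, which is again monotone. The graph of $T$ is then closed. The $P_0$-property passes from $F$ to $T$ in the following form:

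(P) *If $p\in T(x)$, $p'\in T(x')$ and $x\ne x'$, then there is an index $i$ with $x_i\ne x_i'$ and $\langle p_i-p_i',x_i-x_i'\rangle\ge0$.*

We prepare the proof with two lemmas.

**Lemma 4.2** *Under the assumptions of Theorem 4.1, the set of all $q$ for which $T^{-1}(q)$ contains two distinct points is meagre.*

**Proof.** Suppose not. Lemma 2.4 provides a full set $G$ and continuous functions $\rho,\rho':G\to D$ such that $\rho(q)$ and $\rho'(q)$ are distinct points of $T^{-1}(q)$.

Fix $\bar q\in G$. Consider the index sets $M$ for which some $q\in G$ satisfies
$$q_i=\bar q_i\quad(i\notin M),\qquad\langle q_i-\bar q_i,\;\rho_i'(q)-\rho_i(\bar q)\rangle<0\quad(i\in M).$$
The empty set is one of them. Take a maximal $M$ and a corresponding $q$.

Assume that $\rho'_i(q)\ne\rho_i(\bar q)$ for some $i\notin M$, and choose $g\in X_i^*$ with $\langle g,\rho'_i(q)-\rho_i(\bar q)\rangle<0$. Since $G$ is full, we can replace $q_i$ by $\bar q_i+\eta g'$ without leaving $G$, where $\eta>0$ is arbitrarily small and $g'$ is arbitrarily close to $g$. By continuity, this adds $i$ to $M$, which is impossible.

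Thus $\rho_i'(q)=\rho_i(\bar q)$ for all $i\notin M$, and (P) forces $\rho'(q)=\rho(\bar q)$. Then $M=\emptyset$ and $q=\bar q$, contrary to $\rho'(\bar q)\neq\rho(\bar q)$. □

**Lemma 4.3** *Let $Y$ be a Banach space and $0<\delta\le\Delta$.*

*(a) If $\xi^k$ tends weakly to zero, $\|\xi^k\|\ge\delta$, and $L\subseteq Y$ is a finite-dimensional subspace, then $\operatorname{dist}(\xi^k,L)\ge\delta/3$ for large $k$.*

*(b) Let $\xi^1,\dots,\xi^N$ have norm at most $\Delta$, and let each of them have distance at least $\delta/3$ from the span of its predecessors. Then there is an $f\in Y^*$ of norm one with*
$$\langle f,\xi^n\rangle\ge\kappa:=\frac{\delta}{3N}\Big(1+\frac{3\Delta}{\delta}\Big)^{-N}\qquad(n=1,\dots,N).\tag{3}$$

**Proof.** (a) Otherwise, along a subsequence, $\|\xi^k-v^k\|<\delta/3$ with $v^k\in L$ and $v^k\to v$. Weak lower semicontinuity of the norm gives $\|v\|\le\delta/3$. Hence $\limsup\|\xi^k\|\le2\delta/3$ along this subsequence, a contradiction.

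(b) Take convex weights $\lambda_1,\dots,\lambda_N$ and put $v^n:=\sum_{l\le n}\lambda_l\xi^l$. Then $\lambda_n\le3\|v^n\|/\delta$, and hence $\|v^{n-1}\|\le(1+3\Delta/\delta)\|v^n\|$. Summing the resulting bounds for the weights gives $1\le\|v^N\|/\kappa$. So the convex hull of the $\xi^n$ misses the open ball of radius $\kappa$ about the origin, and the Hahn–Banach theorem provides $f$. □

**Proof of Theorem 4.1.** We use induction on $m$; for $m=1$ the induction hypothesis will not be needed. Norm accumulation points of a $q$-sequence lie in $T^{-1}(q)$. In view of Lemma 4.2, it suffices to show that, for a residual set of $q$, every $q$-sequence has a norm convergent subsequence.

For a nonempty index set $J$ and a rational $\delta>0$, let $\Gamma_{J,\delta}$ be the set of pairs $(q,z)\in X^*\times D$ for which some $q$-sequence satisfies
$$x^k\rightharpoonup z,\qquad\|x_i^k-z_i\|\to0\quad(i\notin J),\qquad\|x_j^k-z_j\|\ge\delta\quad(j\in J,\ k\in\mathbb N).\tag{4}$$
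Weak convergence in $D$ can be tested on countably many functionals. Hence $\Gamma_{J,\delta}$ is the projection of a Borel set and is analytic.

If some $q$-sequence has no norm convergent subsequence, then, by reflexivity, $q$ lies in the projection of one of these countably many sets. So suppose that the projection of some $\Gamma_{J,\delta}$ onto $X^*$ is not meagre. Let $V$, $G$ and the norm continuous function $\rho:G\to D$ be given by Lemma 2.4. For each $q\in G$, fix a $q$-sequence which satisfies (4) with $z=\rho(q)$.

Let $C$ be the complement of $J$, put $N:=2^{|C|}$ and $\Delta:=\operatorname{diam}D$, and define $\kappa$ by (3). After shrinking $V$, we have
$$\operatorname{diam}\rho(G)\le\kappa/4.\tag{5}$$
Fix $\bar q\in G$ and $t>0$ such that $V$ contains the closed ball of radius $t$ about $\bar q$. Put $\sigma:=t\kappa/(4\Delta)$.

*Step 1: Let $q\in G$ and $\emptyset\ne U\subseteq C$. Then there are points $q'\in G$ arbitrarily close to $q$ with $q'_U=q_U$ and $\rho_U(q')\ne\rho_U(q)$.*

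Suppose instead that $\rho_U(q')=\theta:=\rho_U(q)$ for all $q'\in G$ near $q$ with $q'_U=q_U$. Let $I$ be the complement of $U$, so that $J\subseteq I$ and $|I|<m$. The mapping $\hat F(x_I):=F_I(x_I,\theta)$ is a uniformly continuous $P_0$-function on $D_I$.

Take such a $q'$, its sequence $\{x^k\}$, and $p^k\in T(x^k)$ with $p^k\to q'$. Since $U\subseteq C$, we have $x_U^k\to\theta$ in norm. Uniform continuity of $F$ gives
$$p_I^k-F_I(x^k)+\hat F(x_I^k)\to q'_I .$$
Thus $\{x_I^k\}$ is a $q_I'$-sequence for $\hat F$ and $(A_i)_{i\in I}$. By (4), it does not converge in norm. Since $G$ is full, the points $q'_I$ obtained in this way form a set which is not meagre. This contradicts the induction hypothesis.

*Step 2: There are points $q^1,\dots,q^N\in G$ with $\|q^n-\bar q\|<\sigma$ and sets $E^1,\dots,E^N$ with union $D$ such that*
$$\inf_{x\in E^n}\langle q_i^n-\bar q_i,\;x_i-\rho_i(q^n)\rangle>0\qquad(i\in C,\ n=1,\dots,N).\tag{6}$$

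Here the infimum over the empty set is $+\infty$. For $B\subseteq C$ and $E\subseteq D$, say that $q\in G$ *controls $E$ on $B$* if $\|q-\bar q\|<\sigma$ and
$$q_i=\bar q_i\quad(i\in C\setminus B),\qquad\inf_{x\in E}\langle q_i-\bar q_i,\;x_i-\rho_i(q)\rangle>0\quad(i\in B).$$
Since $D$ is bounded and $\rho$ is continuous, the strict inequalities survive small changes of $q$ within $G$. The point $\bar q$ controls $D$ on $\emptyset$.

Let $q$ control $E$ on $B\ne C$. Step 1 with $U=C\setminus B$ yields a point $q'$ which also controls $E$ on $B$, and an index $i\in C\setminus B$ with $\rho_i(q')\ne\rho_i(q)$. Choose $g\in X_i^*$ and $c\in\mathbb R$ with
$$\langle g,\rho_i(q)\rangle<c<\langle g,\rho_i(q')\rangle,$$
and split $E$ into
$$E^+:=\{x\in E\mid\langle g,x_i\rangle\ge c\},\qquad E^-:=\{x\in E\mid\langle g,x_i\rangle\le c\}.$$
Then $\langle g,x_i-\rho_i(q)\rangle$ has a positive lower bound on $E^+$, and $\langle-g,x_i-\rho_i(q')\rangle$ has a positive lower bound on $E^-$.

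Obtain $q^+$ from $q$ by changing the $i$th block to $\bar q_i+\eta g^+$. Obtain $q^-$ from $q'$ by changing it to $\bar q_i-\eta g^-$. Since $G$ is full, we can arrange that $q^\pm\in G$ with $\eta>0$ arbitrarily small and $g^\pm$ arbitrarily close to $g$. Then $q^\pm$ controls $E^\pm$ on $B\cup\{i\}$.

Apply this splitting to both new pairs, and continue. After $|C|$ rounds we arrive at (6).

*Step 3: There are two points in the graph of $T$ which violate (P).*

For $n=1,\dots,N$ in turn, select a term $y^n$ of the sequence belonging to $q^n$, together with its value $p^n\in T(y^n)$. Put $\xi^n:=y^n-\rho(q^n)$. By (4), (6) and Lemma 4.3 (a), a sufficiently late term satisfies $\|p^n-\bar q\|<\sigma$,
$$\inf_{x\in E^n}\langle p_i^n-\bar q_i,\;x_i-y_i^n\rangle>0\qquad(i\in C),\tag{7}$$
and
$$\operatorname{dist}\big(\xi_j^n,\operatorname{span}\{\xi_j^l\mid l<n\}\big)\ge\delta/3\qquad(j\in J).$$
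For each $j\in J$, Lemma 4.3 (b) gives a functional $f_j$ of norm one with $\langle f_j,\xi_j^n\rangle\ge\kappa$ for all $n$. Put $f_i:=0$ for $i\in C$. Then $\bar q+tf\in V$.

Choose $\hat q\in G$ with $\|\hat q-\bar q-tf\|<\sigma$, and so close to $\bar q+tf$ that (7) remains true for all $n$ with $\hat q_i$ in place of $\bar q_i$. The point $z:=\rho(\hat q)$ lies in some $E^n$. For this $n$ we obtain
$$\langle p_i^n-\hat q_i,\;y_i^n-z_i\rangle<0\tag{8}$$
for all $i\in C$. For $j\in J$, (5) gives $\langle f_j,y_j^n-z_j\rangle\ge3\kappa/4$, and therefore
$$\langle\hat q_j-p_j^n,\;y_j^n-z_j\rangle\ \ge\ t\langle f_j,y_j^n-z_j\rangle-2\sigma\Delta\ \ge\ \tfrac34t\kappa-\tfrac12t\kappa\ >\ 0 .$$
So (8) holds in every block.

Finally, the sequence belonging to $\hat q$ satisfies $\hat x^k\rightharpoonup z$ and $\hat p^k\to\hat q$ with $\hat p^k\in T(\hat x^k)$. For large $k$, (8) gives
$$\langle p_i^n-\hat p_i^k,\;y_i^n-\hat x_i^k\rangle<0\qquad(i=1,\dots,m).$$
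This contradicts (P). □

## 5 Convergence of Inexact Regularization

We now state the method of [7, Algorithm 5.1] in Hilbert space, with the natural residual as the measure of inexactness.

**Algorithm 5.1**

*(S.0) Fix numbers $\varepsilon_k>0$ and $\alpha_k\ge0$ with $\varepsilon_k\to0$ and $\alpha_k\to0$. Start with $k=0$.*

*(S.1) Find any $x^k\in H$ with $\|\Phi_{\varepsilon_k}(x^k)\|\le\alpha_k$.*

*(S.2) Increase $k$ by one and return to (S.1).*

For a continuous $P_0$-function, Theorem 3.2 shows that such points $x^k$ exist. The choice $\alpha_k=0$ gives the exact trajectory. Errors in $q$ and in the values of $F$ can be absorbed in $\alpha_k$.

**Theorem 5.2** *Let $F:H\to H$ be a $P_0$-function which is uniformly continuous on a neighbourhood of each point. Then there is a residual set $Q\subseteq H$, depending only on $F$ and $K$, such that the following holds for every $q\in Q$ and every sequence $\{x^k\}$ produced by Algorithm 5.1.*

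*(a) If VI$(K,F,q)$ is solvable, then its solution is unique and $\{x^k\}$ converges to it in norm.*

*(b) If VI$(K,F,q)$ is not solvable and $F$ is uniformly continuous on bounded sets, then $\|x^k\|\to\infty$.*

**Proof.** Consider the products of closed balls with rational radii and with centres in fixed countable dense subsets of the $H_i$. Let $\mathcal D$ be the countable family of those products on which $F$ is uniformly continuous. For each $D\in\mathcal D$, apply Theorem 4.1, taking for $A_i$ the restriction of $N_{K_i}$ to $D_i$. Let $Q$ be the intersection of the resulting residual sets, and fix $q\in Q$.

We first note the following fact.

(∗) *Let $D\in\mathcal D$ and $e^k:=\Phi_0(u^k)\to0$. If $u^k$ and $v^k:=u^k-e^k$ lie in $D$ for large $k$, then $\{u^k\}$ converges in norm.*

Indeed, (2) gives
$$q+e^k+F(v^k)-F(u^k)\in F(v^k)+N_K(v^k),$$
and the left-hand side tends to $q$. Thus a tail of $\{v^k\}$ is a $q$-sequence.

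(a) Let $\bar x$ be a solution. It is an interior point of some $D\in\mathcal D$. Take any $r>0$ such that $D$ contains the closed ball of radius $2r$ about $\bar x$. Then
$$\mu:=\inf\{\|\Phi_0(x)\|\mid\|x-\bar x\|=r\}>0 .$$
For otherwise we could alternate between $\bar x$ and a minimizing sequence on this sphere, in contradiction to (∗).

By (1), for all large $k$ we have $\|\Phi_{\varepsilon_k}\|>\mu/2$ on the sphere, while $\|\Phi_{\varepsilon_k}(\bar x)\|\le\mu/2$ and $\alpha_k\le\mu/2$. The set
$$\{x\mid\|\Phi_{\varepsilon_k}(x)\|\le\mu/2\}$$
is connected by Theorem 3.2. It contains $\bar x$ and $x^k$, and it misses the sphere. Hence $\|x^k-\bar x\|<r$. Since $r$ can be taken arbitrarily small, $x^k\to\bar x$. This argument applies to every solution, so there is only one.

(b) Suppose that $\{x^k\}$ has a bounded subsequence. Along it, $\Phi_0(x^k)\to0$ by (1). Every bounded set now lies in a member of $\mathcal D$, so the subsequence converges by (∗). Its limit is a zero of $\Phi_0$, contrary to the assumption. □

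The connectedness argument in part (a) takes the place of the mountain pass argument of [7]; see [15] for a related use of univalence. In $\mathbb R^n$, the inequality $\mu>0$ follows from uniqueness by compactness. Theorem 4.1 is what supplies it in infinite dimensions.

**Corollary 5.3** *Let $K$ be bounded, and let $F:H\to H$ be a $P_0$-function which is uniformly continuous on bounded sets. Then VI$(K,F,q)$ is well-posed for a residual set of $q$: it has exactly one solution, and every sequence with $\Phi_0(x^k)\to0$ converges to this solution in norm.*

**Proof.** The exact trajectory lies in $K$, so the problem is solvable for $q\in Q$ by Theorem 5.2 (b). Since $\operatorname{dist}(x,K)\le\|\Phi_0(x)\|$, a sequence with $\Phi_0(x^k)\to0$ is bounded. By (1), it is then a possible output of Algorithm 5.1, and Theorem 5.2 (a) applies. □

The monotone theory needs no uniform continuity. The next example shows that, for a merely continuous $P_0$-function with two blocks, the conclusions of Theorem 5.2 can fail for every $q$.

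**Example 5.4** Let $K=H=\mathbb R\times\ell^2$. Let $c$ be the Cantor function, extended to $\mathbb R$ by $c(s+1)=c(s)+1$. Let $I_1,I_2,\dots$ be its maximal open intervals of constancy, with midpoints $s_k$. Choose continuous functions $\chi_k:\mathbb R\to[0,1]$ which vanish outside $I_k$ and satisfy $\chi_k(s_k)=1$. Put
$$F(s,u):=\Big(c(s),\ \big((1-\chi_k(s))u_k\big)_{k\ge1}\Big).$$
This mapping is triangular, hence a $P_0$-function. It is continuous because the factors $1-\chi_k$ are continuous and uniformly bounded.

Let $q=(a,b)$ be arbitrary. The values $c(s_k)$ are dense in $\mathbb R$, so $c(s_k)\to a$ along a subsequence. Along this subsequence the points $x^k:=(s_k,b+e_k)$ are bounded, and
$$F(x^k)=\big(c(s_k),\;b-b_ke_k\big)\to q .$$
They are therefore a possible output of Algorithm 5.1. However, they neither converge in norm nor tend to infinity.

It is also essential that the number of blocks is finite.

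**Example 5.5** Define a Lipschitz continuous mapping $g:\mathbb R^2\to\mathbb R^2$ by
$$g(s,u):=\Big(\operatorname{sgn}(s)\max\{|s|-|u|,0\},\ \operatorname{sgn}(u)\min\{|s|,|u|\}\Big).$$
Each component is nondecreasing and odd in its own variable, and even in the other variable. To check the $P_0$-property, it is therefore enough to compare points $(s,u)$ and $(s',u')$ of the open positive quadrant with $s>s'$ and $u\ne u'$. If $u>u'$, then $g_2(s,u)\ge g_2(s',u')$. If $u<u'$, then $g_1(s,u)\ge g_1(s',u')$. So $g$ is a $P_0$-function.

The equation $g(s,u)=(a,b)$ has a solution with $u=b$ and $|s|=|a|+|b|$. Furthermore, $g(0,0)=g(0,1)=0$.

Let $F:\ell^2\to\ell^2$ apply $g$ to each consecutive pair of coordinates. Then $F$ is Lipschitz continuous and surjective, and it is a $P_0$-function with respect to the scalar coordinates. Given any $q$ and a solution $x$ of $F(x)=q$, replace the $k$th pair of $x$ by $(0,1)$. The resulting points $x^k$ are bounded and satisfy $F(x^k)\to q$, but they do not converge in norm.

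## 6 The Exceptional Right-Hand Sides

One might hope that a better regularization method converges for every $q$. We now show that this is impossible in general for $m\ge2$, even if every problem has exactly one solution.

A mapping from $H$ to $H$ is of *Baire class* $0$ if it is continuous. It is of class $h+1$ if it is a pointwise norm limit of mappings of class $h$. Thus class $1$ means that the mapping can be recovered as a limit of approximations which depend continuously on the data. This view of regularizability goes back to Vinokurov [17]. Nested limits of algorithms were studied by Hansen [9]. The coding of Borel sets in part (b) below is a standard device, see Brattka [4].

**Theorem 6.1**

*(a) Let $K$ be bounded, and let $F:H\to H$ be a continuous $P$-function. Then VI$(K,F,q)$ has exactly one solution $x(q)$ for every $q$, and the mapping $q\mapsto x(q)$ is of Baire class $m$.*

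*(b) For every $m\ge1$ there is a uniformly continuous $P$-function on $(\ell^2)^m$ such that, for the product $K$ of the closed unit balls, this mapping is not of class $m-1$.*

**Proof.** (a) For $\varepsilon\in[0,\infty)^m$, consider the problem in which each $F_i(x)$ is replaced by $F_i(x)+\varepsilon_ix_i$. By the $P$-property it has at most one solution $x^\varepsilon(q)$. Put $Z:=\{i\mid\varepsilon_i=0\}$. We show by induction on $|Z|$ that $x^\varepsilon$ is everywhere defined and of class $|Z|$. The case $Z=\emptyset$ follows from Theorem 3.2.

Fix $i\in Z$. If $x$ and $y$ solve two problems whose data $(\varepsilon,q)$ differ only in block $i$, then $\langle F_j(x)-F_j(y),x_j-y_j\rangle\le0$ for $j\ne i$. Hence
$$\langle F_i(x)-F_i(y),x_i-y_i\rangle\ge0.\tag{9}$$

Let $u_t$ be the $i$th block of the solution obtained when $\varepsilon_i$ is raised to $t>0$. For $t>s>0$, (9) gives $\langle tu_t-su_s,u_t-u_s\rangle\le0$, that is,
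$$(t+s)\|u_t-u_s\|^2\le(t-s)\big(\|u_s\|^2-\|u_t\|^2\big).$$
As in the monotone case, $\|u_t\|$ increases to a finite limit as $t\downarrow0$, and so $u_t$ converges in norm to some $u$.

Now let $y$ be the solution obtained by raising $\varepsilon_i$ to $1$ and adding $u$ to $q_i$. By (9),
$$\langle u-y_i+tu_t,\;y_i-u_t\rangle\ge0 .$$
Letting $t\to0$ gives $y_i=u$, and therefore $y=x^\varepsilon(q)$. This proves existence. It also shows that $x_i^\varepsilon=\lim_{t\to0}u_t$ is of class $|Z|$ for each $i\in Z$.

Finally, $x^\varepsilon(q)$ also solves the problem obtained by raising $\varepsilon_i$ to $1$ and adding $x_i^\varepsilon(q)$ to $q_i$ for all $i\in Z$. By the case $Z=\emptyset$, it is a continuous function of $q$ and $x_Z^\varepsilon(q)$. Hence it is of class $|Z|$.

(b) Identify $\ell^2$ with $\ell^2(\mathbb N\times\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$, and fix a bijection $(n,k)\mapsto[n,k]$ onto $\mathbb N$. Let $L$ be the diagonal operator with entries $2^{-n-k}$. Define $\varphi:[0,1]^{\mathbb N}\to\ell^2$ and $\psi:\ell^2\to[0,1]^{\mathbb N}$ by
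$$\varphi(t)_{n,k}:=2^{-n}\,t_{[n,k]}\prod_{j<k}(1-t_{[n,j]}),\qquad\psi(u)_n:=\max\Big\{0,\ 1-2^n\Big(\sum_ku_{n,k}^2\Big)^{1/2}\Big\}.$$
Then $\|\varphi(t)\|^2\le1/3$. With a standard product metric on the compact cube $[0,1]^{\mathbb N}$, both $L\varphi$ and $\psi$ are uniformly continuous. Put
$$F_1(x):=Lx_1,\qquad F_i(x):=L\big(x_i-\varphi(\psi(x_{i-1}))\big)\quad(i\ge2).$$
This function is uniformly continuous. Looking at the first block in which two points differ shows that it is a $P$-function.

The mapping $S:=\psi\circ\varphi$ takes the Cantor space $\{0,1\}^{\mathbb N}$ into itself. On this space, $(St)_n=1$ if and only if $t_{[n,k]}=0$ for all $k$. The right-hand side $q(t):=(L\varphi(t),0,\dots,0)$ depends continuously on $t$, and its solution has the blocks $\varphi(S^{i-1}t)$. Therefore
$$\psi\big(x_m(q(t))\big)=S^mt.\tag{10}$$

Let $\mathbf\Pi^0_0$ be the class of clopen subsets of the Cantor space. For $h\ge1$, a set belongs to $\mathbf\Pi_h^0$ if its complement is a countable union of sets in $\mathbf\Pi^0_{h-1}$. We claim that, for any sets $B_1,B_2,\dots\in\mathbf\Pi_h^0$, there is a continuous self-mapping $\gamma$ of the Cantor space such that
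$$(S^h\gamma(t))_n=1\iff t\in B_n .$$
This is clear for $h=0$. For the induction step, write the complement of $B_n$ as $\bigcup_kB'_{[n,k]}$ with $B'_{[n,k]}\in\mathbf\Pi^0_{h-1}$, and use the mapping $\gamma$ which belongs to the sets $B'_l$.

By [11, Theorem 22.4], there is a set $B\in\mathbf\Pi_m^0\setminus\mathbf\Sigma_m^0$. By (10) and the claim, $B$ is the preimage of the open set $\{x\mid\psi(x_m)_1>1/2\}$ under $t\mapsto x(q(\gamma(t)))$ for a suitable continuous $\gamma$. If $q\mapsto x(q)$ were of class $m-1$, this preimage would belong to $\mathbf\Sigma^0_m$, see [11, Theorem 24.3]. This is a contradiction. □

## 7 Final Remarks

For $P_0$-functions with finitely many separable Hilbert blocks which are uniformly continuous on bounded sets, Tikhonov regularization has properties (a) and (b) for every right-hand side, and property (c) for a generic one. In particular, the trajectory question of [7] has a positive answer for generic data, even in infinite dimensions.

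These results do not say which right-hand sides are exceptional. If $K$ is unbounded, the solvable problems may themselves form a meagre set, as they do for a compact linear operator on an infinite-dimensional space with $K=H$. Corollary 5.3 excludes this for bounded $K$.

We leave two questions open. Is the exceptional set $\sigma$-porous when $F$ is Lipschitz continuous? And does Theorem 6.1 (a) have a counterpart for $P_0$-functions, where the nested limits must also select one of many solutions?
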